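# A simpler linear time algorithm for the bottleneck transportation problem with a fixed number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Woeginger [Operations Research Letters 24 (1999), 25–28] proved that for every fixed $s$, the bottleneck transportation problem with $s$ sources and $n$ destinations is solvable in $O(n)$ time in the unit cost model.

This note gives a simpler proof. A single binary search, with feasibility tests that take constant time, delivers both the optimal value and an optimal integer solution. The only result that the proof quotes is linear time median finding.

**Keywords.** Bottleneck transportation, aggregation, binary search, linear time algorithm.

## 1 Introduction

An instance of the $s\times n$ *bottleneck transportation problem* (BTP) consists of $s$ *sources* with supplies $a_i$, of $n$ *destinations* with demands $b_j$, and of a cost $c_{ij}$ for every *connection* $(i,j)$. The task is to choose shipments $x_{ij}$ so that the most expensive connection in use is as cheap as possible:

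$$
\begin{array}{llll}
\text{(BTP)} & \min & \max\{c_{ij} :\ x_{ij}>0\} & \\
& \text{s.t.} & \sum_{j} x_{ij} = a_i & \text{for every source } i\\
& & \sum_{i} x_{ij} = b_j & \text{for every destination } j\\
& & x_{ij}\ge 0 & \text{for every connection } (i,j).
\end{array}
$$

The data are non-negative integers, and supplies and demands have the same total $A$. We assume $A>0$, as otherwise $x=0$ is the only solution. Running times are worst case bounds in the unit cost model.

The classical approach to the BTP is to guess a cost threshold and to test whether the connections up to that threshold can carry all the supply. Punnen & Zhang [8] survey this and other methods. Varadarajan [9] reached $O(n)$ time for $s=2$, and Hochbaum & Woeginger [7] did so for every fixed $s$.

The proof in [7] has three components. Gale's feasibility theorem, quoted without proof, turns the BTP into a system with one inequality for each set of sources. A weighted selection procedure, built on top of median finding, then solves each inequality. This yields the optimal value only, and the shipments are obtained from a quoted algorithm for flows in unbalanced bipartite networks.

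**Contribution of this note.** We prove the theorem of [7] without any of these three components. Destinations that can be reached from the same sources may be merged, which leaves a problem of constant size. Allowing or forbidding one connection changes only two numbers in the merged problem. Hence a binary search for the bottleneck connection need only spend time on the connections that are still candidates, and their number halves in every round.

Like [7], we use the following result of Blum, Floyd, Pratt, Rivest & Tarjan [3]: *among $u$ elements of a totally ordered set, the $\lfloor u/2\rfloor$ smallest can be found by comparisons in $O(u)$ time.* Everything else in the proof is derived below. A separate closing remark shows that, with a known flow algorithm as a subroutine, the same search takes $O(s^3n)$ time even if $s$ is part of the input. The bound stated in [7] is $O(2^sn)$.

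The individual ingredients are not new. Aggregation in transportation problems goes back at least to Balas [2]. Closest to our argument is the work of Ding [6] on balanced clustering with a fixed number of centers. Ding groups the points that are covered by the same balls, and so obtains a feasibility problem of constant size inside a binary search. That search sorts the distances and rebuilds the groups in every round, and takes $O(n\log n)$ time. Splitting at medians instead of sorting, while the settled part of the instance is kept in compressed form, is the idea behind Camerini's bottleneck spanning tree algorithm [4]. Our contribution is to combine the two by updating the merged demands instead of recomputing them.

**Organization of the note.** Section 2 shows how to merge destinations and how to solve the merged problem. Section 3 describes and analyzes the search.

## 2 Technical Preliminaries

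In this section costs play no role. Instead, every connection is either *open* or *closed*. A *solution* is a matrix $x$ that satisfies the constraints of the BTP and vanishes on the closed connections. The problem is *feasible* if it has a solution.

The *greedy rule* runs through the open connections in some order, and ships on $(i,j)$ the minimum of the remaining supply at $i$ and the remaining demand at $j$. All its shipments are integer. Our first lemma collects two textbook facts (cf. Dantzig [5]).

**Lemma 1** *(a) If all connections are open, then the greedy rule finds a solution for every order. (b) If the problem is feasible, then the greedy rule finds a solution for some order.*

**Proof.** (a) The remaining supplies and the remaining demands always have the same total. If this total were positive at the end, then some source $i$ and some destination $j$ would both have something left. But the step at $(i,j)$ exhausted one of them.

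(b) Take a solution $x$ that uses as few connections as possible. These connections form a forest, since along a cycle we could alternately add and subtract the same amount until some shipment drops to zero. Order them by repeatedly removing an edge at a leaf, and put the unused open connections last. By induction along this order, the greedy rule reproduces $x$: when it reaches the forest edge $(i,j)$, the amounts remaining at $i$ and at $j$ are both at least $x_{ij}$, and the amount at the leaf equals $x_{ij}$. After the last forest edge, nothing remains. ∎

The *label* $\ell(j)$ of destination $j$ is the set of sources $i$ for which $(i,j)$ is open. The *merged problem* has the original sources and supplies, and one destination for every set $L\subseteq\{1,\ldots,s\}$. This destination has label $L$ and demand

$$B_L \;=\; \sum_{j:\ \ell(j)=L} b_j .$$

**Lemma 2** *The original problem is feasible if and only if the merged problem is. An integer solution of the merged problem can be turned into one of the original problem in $O(sn)$ time.*

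**Proof.** If $x$ solves the original problem, then $y_{iL}=\sum_{j:\,\ell(j)=L}x_{ij}$ solves the merged one. Conversely, let $y$ solve the merged problem. For each label $L$, consider the supplies $y_{iL}$ with $i\in L$ and the demands $b_j$ with $\ell(j)=L$. Both sum to $B_L$, and all connections between them are open. By Lemma 1(a), the greedy rule distributes these supplies to these demands. Doing this for all labels gives a solution of the original problem, and visits every connection at most once. ∎

## 3 The linear time algorithm

Let $s$ be fixed. We store the labels as $s$-bit numbers, and the $2^s$ demands $B_L$ in an array. Then each of the following two operations takes $O(1)$ time.

* *Open or close a connection $(i,j)$.* Subtract $b_j$ from $B_{\ell(j)}$, flip bit $i$ of $\ell(j)$, and add $b_j$ to the new $B_{\ell(j)}$.
* *Test feasibility.* Run the greedy rule on the merged problem for every order of its open connections, whose number depends on $s$ only. By Lemmas 1(b) and 2, some run finds a solution if and only if the original problem is feasible.

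Let $e_1,\ldots,e_{sn}$ be the connections in order of non-decreasing cost, with ties broken lexicographically by $(i,j)$. The algorithm never computes this list. Let $k$ be the smallest index such that opening exactly $e_1,\ldots,e_k$ makes the problem feasible. It exists by Lemma 1(a), and $k\ge1$ since $A>0$. Every solution of the BTP uses a connection of index at least $k$. Therefore any solution that uses only $e_1,\ldots,e_k$ is optimal, and the optimal value is the cost of $e_k$.

The algorithm maintains a set $U$ of candidates for $e_k$.

1. Start with all connections closed, and let $U$ be the set of all connections.
2. While $|U|>1$: find the set $H$ of the $\lfloor |U|/2\rfloor$ cheapest members of $U$, open them, and test feasibility. If the problem is feasible, close them again and set $U:=H$. Otherwise leave them open and set $U:=U\setminus H$.
3. Open the one connection left in $U$. Solve the merged problem as in the test, and convert its solution by Lemma 2.

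For correctness, we claim that between the rounds of Step 2,

$$U=\{e_p,\ldots,e_q\}\ \text{ with } p\le k\le q,\quad\text{and exactly } e_1,\ldots,e_{p-1}\text{ are open.} \tag{1}$$

This holds after Step 1. A round with $H=\{e_p,\ldots,e_r\}$ performs its test while exactly $e_1,\ldots,e_r$ are open, so the test succeeds if and only if $k\le r$. Both outcomes therefore preserve (1). At the end $U=\{e_k\}$, and Step 3 returns an integer solution that uses only $e_1,\ldots,e_k$.

Steps 1 and 3 take $O(n)$ time. A round of Step 2 consists of one median computation [3], at most $|U|$ openings and closings, and one test, so it takes $O(|U|)$ time. It leaves at most $\lceil |U|/2\rceil\le\frac23|U|$ candidates. Hence the sizes of $U$ over all rounds sum to at most $3sn=O(n)$. Every computed supply, demand or shipment is an integer between $0$ and $A$, so the usual word length suffices. This proves the theorem of Hochbaum & Woeginger.

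**Theorem 3** *For every fixed $s\ge1$, the optimal value and an optimal integer solution of the $s\times n$ bottleneck transportation problem can be computed in $O(n)$ time in the unit cost model.* ∎

We close with a remark on the dependence on $s$, which is not needed for Theorem 3. Let $s\ge2$ be part of the input. The algorithm solves $O(\log(sn))$ merged problems, and all its other work takes $O(sn+2^s)$ time. Trying all orders keeps the proof elementary, but its cost is doubly exponential in $s$, and an implementation should use a flow algorithm instead.

Ahuja, Orlin, Stein & Tarjan [1] compute a maximum flow in $O(n_1m+n_1^3)$ time in a bipartite network with $m$ arcs and $n_1$ nodes on the smaller side. The flow is integer if the capacities are. After the usual addition of a super-source and a super-sink, this tests and solves a problem with $s$ sources and $d$ destinations in $O(s^2d)$ time. There are now two cases.

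* If $n\ge2^s$, then $2^s\log_2 n\le sn$, because $(\log_2 t)/t$ decreases for $t\ge4$. The total time is $O(sn+s^22^s\log n)=O(s^3n)$.
* If $n<2^s$, we omit the merging and apply the flow algorithm to the original problem. There are $O(\log(sn))=O(s)$ calls, each taking $O(s^2n)$ time.

Thus this variant solves the BTP in $O(s^3n)$ time for all $s$ and $n$.
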